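# When Is the Demand Curve Free to Learn? A Critical Dimension for Contextual Pricing with Hölder Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to buyers whose valuations are a $\beta$-Hölder function of a context, $\beta\le1$, plus i.i.d. noise. She sees only whether each buyer purchases. We ask how much of her regret comes from not knowing the noise law. The contexts are any sequence fixed in advance in a metric space with covering numbers of order $r^{-m}$. Valuations lie in $[0,1]$, and the interval allowed for their means is longer than the interval allowed for the noise. The noise is centered and otherwise arbitrary.

For every individual law, we determine the known-demand minimax regret, up to logarithmic factors, by an explicit one-dimensional formula. We then show that when $m\ge3\beta$, the minimax regret over **every class** of unknown laws equals, up to logarithmic factors, that of the hardest law in the class revealed in advance. The policy is told only one number about the class. The threshold is sharp on connected spaces: for $m<3\beta$, a class of smooth laws has a polynomial gap.

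## Table of Contents

1. Introduction
2. Model
3. From worst-case noise to a modulus for each law
4. The policy: a demand sketch, elimination, and calibration
5. Main theorems: the critical dimension and its meaning
6. Proofs
7. Explicit rates and limitations
8. Conclusion and open problems

## 1 Introduction

A platform that personalizes prices must learn two things. One is the valuation level $g(x)$ at each context $x$. The other is the demand curve over increments $p-g(x)$, which all contexts share. Pooling should make the second task cheap. The strongest possible form of this hope is that, however favorable the demand curve is, the seller can do as well as if she had been given it.

Existing guarantees treat one class of demand curves at a time. VAPE [2] and its metric version Intrinsic-VAPE [1] assume Lipschitz demand and obtain regret $\tilde O(T^{(m+2\beta)/(m+3\beta)})$, which [1] conjectures to be optimal. For smooth demand with quadratically peaked revenue, Fan et al. [3], improving on Chen et al. [4], obtain a demand term plus a valuation term $T^{(m+2\beta)/(m+4\beta)}$. Gong, You and Zhang [5] treat general valuation classes with Lipschitz noise. Xu and Wang [6] allow atoms, with linear valuations. Without noise, the rate for Lipschitz valuations is $T^{m/(m+1)}$ [7]. These results do not say what a particular demand curve makes possible, or whether a seller needs to know the curve to benefit from it.

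We answer both questions up to logarithmic factors. We assume contexts fixed in advance, covering numbers of order $r^{-m}$, valuations in $[0,1]$, and a range of means wider than the range of the noise.

First, for each law $F$ we define a number $\omega_F(T)$ and prove that the minimax regret with $F$ known is $\tilde\Theta(T\omega_F(T))$. Atoms, kinks and multiple revenue peaks are allowed.

Second, when $m\ge3\beta$, the minimax regret over any class $\mathcal F$ of unknown laws is $\tilde\Theta(T\sup_{F\in\mathcal F}\omega_F(T))$. Finding the rate under any assumption on the noise thus reduces to a calculation about single demand curves. When $m<3\beta$ and the space is connected, this equivalence fails.

For $m\ge3\beta$, three short calculations give the following minimax exponents with unknown noise.

| Noise class | Exponent of $T$ | Closest earlier bound |
|---|---|---|
| All laws | $(m+\beta)/(m+2\beta)$ | $(m+2\beta)/(m+3\beta)$, Lipschitz laws [1, 2] |
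| Log-concave densities | $m/(m+\beta)$ | the same, without noise and for $\beta=1$ [7] |
| Quadratic loss from misjudging $g$ | $m/(m+2\beta)$ | $(m+2\beta)/(m+4\beta)$, smooth laws [3] |

The difficulty is that an informed seller can use any feature of the curve. A small atom far from the optimal price may let her locate $g(x)$ very cheaply, and then aim at a revenue peak too narrow for ordinary calibration to find. Our policy must discover both features within her budget.

Several ingredients are borrowed. The context tree and uniform probing come from [1, 2], and successive elimination from [8]. The modulus is in the spirit of Donoho and Liu [9] and of the decision-estimation coefficient [10]. The cubic cost of learning a demand curve from price queries appears in [11]. The $T^{3/5}$ barrier used for sharpness is known for linear valuations [3, 12], and we include a short proof in our model. The new parts are the formula for each law, its attainment without knowledge of the law, and the threshold.

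**Roadmap.** Section 2 gives the model and Section 3 the modulus. Section 4 describes the policy. Section 5 states the theorems and Section 6 proves them. Section 7 derives the table.

## 2 Model

### 2.1 Interaction and assumptions

In round $t\le T$ the seller sees $x_t\in\mathcal X$, posts $p_t\in[0,1]$, and observes $o_t=\mathbf 1\{p_t\le g(x_t)+\xi_t\}$. The sequence $(x_t)$ is unknown and arbitrary, but fixed in advance. The $\xi_t$ are i.i.d. with law $F$.

- **(A1)** The covering numbers of $(\mathcal X,\rho)$ at radii $r\le1$ lie between two constant multiples of $r^{-m}$, with $m>0$.
- **(A2)** The function $g$ takes values in $U=[a,b]$, and $|g(x)-g(x')|\le L_g\rho(x,x')^\beta$ with $0<\beta\le1$.
- **(A3)** The law $F$ is centered and supported in $[-B_\xi,B_\xi]$, where $0<B_\xi\le a<b\le1-B_\xi$.
- **(A4)** $b-a>2B_\xi$.

The space and these constants are known. A bounded space of doubling dimension $m$ satisfies the upper bound in (A1). Cubes and compact $m$-dimensional Riemannian manifolds satisfy both bounds. We write $\alpha=m/\beta$.

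### 2.2 Revenue and the regret benchmark

Let $D(\delta)=\mathbb P(\xi\ge\delta)$. For a valuation level $u\in U^+=[a/2,b+a/2]$, put
$$V(u)=\max_\delta\,(u+\delta)D(\delta),\qquad G(u,\delta)=V(u)-(u+\delta)D(\delta).$$
The *gap* of price $p$ is $\Delta(p,u)=G(u,p-u)$. The regret is $R_T=\sum_t\Delta(p_t,g(x_t))$. For a class $\mathcal F$ of laws satisfying (A3), define
$$\mathcal R_T(\mathcal F)=\inf_{\text{policy}}\ \sup_{F\in\mathcal F,\ g,\ (x_t)}\mathbb E R_T .$$
Thus $\mathcal R_T(\{F\})$ is the minimax regret with known demand.

Choose a maximizer $\delta^*(u)\in[-B_\xi,B_\xi]$, and let $q^*(u)=D(\delta^*(u))$. The function $V$ is convex, and $q^*(u)$ is a subgradient at $u$. Since $u+\xi$ is bounded and has mean at least $a/2$, both $V$ and $q^*$ are at least a constant $v_0>0$ on $U^+$. We often use
$$G(u',\delta)=G(u,\delta)+V(u')-V(u)-(u'-u)D(\delta).\tag{1}$$

### 2.3 Conventions

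Constants $c,C>0$ depend only on the constants in (A1)–(A4), never on $F$. The horizon $T$ exceeds such a constant, and $L=\lceil\log_2T\rceil$. We write $X\asymp Y$ for $cY\le X\le CY$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, for $X\le CL^CY$.

The policy may call for a price in $[-1,2]\setminus[0,1]$. The outcome of such a price is known, so the seller posts $0$ and records that outcome. This does not increase the gap.

## 3 From worst-case noise to a modulus for each law

**The modulus.** Let $\theta(\delta)=\arcsin\sqrt{D(\delta)}$. Differences of this angle are equivalent to Hellinger distances between purchase outcomes. For an interval $J=[u_-,u_+]\subset U$ of length $w>0$, set
$$\bar\Delta(p,J)=\Delta(p,u_-)+\Delta(p,u_+)+\frac1w\int_J\Delta(p,u)\,du,$$
$$H(p,J)=\theta(p-u_+)-\theta(p-u_-).$$
Define
$$\boxed{\ \omega_F(T)=\sup_{J\subset U}\ \inf_{p\in[0,1]}\ \frac{\bar\Delta(p,J)}{1+T|J|^{\alpha}H(p,J)^2}\ }\tag{2}$$

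About $w^{-\alpha}$ regions of the context space can have unrelated levels in $J$, and each can receive $Tw^\alpha$ visits. In such a region, a price is acceptable if it loses little, or if it reveals the level long before the visits run out. Note that $T\omega_F(T)$ is nondecreasing in $T$.

**Three elementary facts.**

**Lemma 1.** *Let $q_1\ge q\ge q_2$ lie in $[0,1]$, and let $H=\arcsin\sqrt{q_1}-\arcsin\sqrt{q_2}$. Then $q_1-q_2\le H$ and $q_1-q_2\asymp H\big(H+\sqrt{q(1-q)}\big)$.*

*Proof.* Call the three angles $\theta_1\ge\theta\ge\theta_2$. We have $q_1-q_2=\sin H\,\sin(\theta_1+\theta_2)$, and
$$\sin(\theta_1+\theta_2)\asymp H+\min(\theta_2,\pi/2-\theta_1)\asymp H+\min(\theta,\pi/2-\theta).$$
The last minimum is comparable to $\sqrt{q(1-q)}$. ∎

**Lemma 2.**

*(a) Suppose prices $p,p'\in[-2,3]$ have gaps at most $d$ and sale probabilities $q,q'$ at $u\in U^+$. Then $|q-q'|\le C(|p-p'|+d)$ and $|p-p'|\le C(|q-q'|+d)$.*

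*(b) For $u_1<u_2$ in $U^+$, we have $0\le\delta^*(u_1)-\delta^*(u_2)\le C(q^*(u_2)-q^*(u_1))$.*

*(c) Let $u\in U$, $u+\delta\in[-1,2]$, $G(u,\delta)\le d$ and $s>0$. If $u+s\in U^+$, then $D(\delta)\le q^*(u+s)+d/s$. If $s\le a/2$, then*
$$\delta^*(u+s)-Cd/s\le\delta\le\delta^*(u-s)+Cd/s.$$

*Proof.* (a) This is trivial for $d\ge v_0/2$. Otherwise all four numbers are at least $c$, and $|pq-p'q'|\le d$.

(b) Write $\delta_i,q_i$ for the optimal values. Convexity gives $q_2\ge q_1$, so $\delta_2>\delta_1$ would contradict optimality at $u_1$. Optimality at $u_2$ gives $(\delta_1-\delta_2)q_1\le(u_2+\delta_2)(q_2-q_1)$.

(c) By (1),
$$0\le G(u\pm s,\delta)\le d\pm s\big(q^*(u\pm s)-D(\delta)\big).$$
This proves the first claim. Now suppose that $\delta<\delta^*(u')$ with $u'=u+s$, or that $\delta>\delta^*(u')$ with $u'=u-s$. The display gives $G(u',\delta)\le d$ and $|D(\delta)-q^*(u')|\le d/s$. Apply (a) at $u'$. ∎

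For a price $p\in[0,1]$ and an interval $J$ as above, write $q_\pm=D(p-u_\pm)$, $A=q_+-q_-$ and $\Delta_\pm=\Delta(p,u_\pm)$.

**Lemma 3.**

*(a) $cw\le A+\Delta_+$ and $A\le C(w+\bar\Delta)$.*

*(b) For every $u\in J$, the average of $G(u,\cdot)$ over the interval $p-J$ is at most $C(\bar\Delta+w^2)$.*

*Proof.* (a) Use $pA=V(u_+)-V(u_-)-\Delta_++\Delta_-$ and $v_0w\le V(u_+)-V(u_-)\le w$. If $p<v_0/2$, the second claim holds because $\bar\Delta\ge v_0/2$.

(b) Let $f(u)=V(u)-uq_-$. By (1) and $G\ge0$, we have $f\ge f(u_-)-\Delta_-$ on $J$, and $f(u_+)\le f(u_-)+\Delta_++wA$. Since $f$ is convex, its oscillation on $J$ is at most $\Delta_-+\Delta_++wA$. So for $u'\in J$, (1) gives
$$G(u,p-u')\le\Delta(p,u')+\Delta_-+\Delta_++2wA.$$
Average over $u'$ and use (a). ∎

## 4 The policy: a demand sketch, elimination, and calibration

Put $\epsilon_0=T^{-1/(\alpha+2)}$ and $\epsilon_1=(L^4/T)^{1/(\alpha+2)}$. The input is a budget
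$$\gamma\ge\max\{\omega_F(T),\ \epsilon_0^2\}.\tag{3}$$

**Scales and cells.** The *scales* are the numbers $2^i\epsilon_1$, $i\in\mathbb Z$, between $T^{-1/\alpha}/2$ and $\epsilon_0^{\alpha/(\alpha+2)}$. Call the largest $\epsilon_{\max}$. At scale $\epsilon$, put
$$n=T\epsilon^\alpha,\qquad \lambda=\gamma n,\qquad \eta=\frac{L^2}{\sqrt{T\min(\epsilon,\epsilon_1)^\alpha}},\qquad r=150L\epsilon .$$
Here $\lambda$ is the regret that one cell may spend. Note that $\lambda\ge1$ for $\epsilon\ge\epsilon_0$, and that $\eta=\epsilon_1$ for $\epsilon\ge\epsilon_1$.

Take nested partitions of $\mathcal X$ such that at scale $\epsilon$ there are at most $N=\lceil C\epsilon^{-\alpha}\rceil$ cells, and $g$ varies by at most $\epsilon$ on each. They are obtained from $\epsilon/4$-nets in the metric $L_g\rho^\beta$, by linking each point to a nearest point of the next coarser net.

**Readings.** A *reading of accuracy $\kappa$* uses $\lceil CL/\kappa^2\rceil$ visits to a cell. It returns the arcsine of the square root of the sale frequency.

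### 4.1 Module I: a sketch of where demand is steep

A *sketch* consists of a scale $\epsilon_{\min}$ and, at each scale $\epsilon\ge\epsilon_{\min}$, functions $h,\phi:\mathbb R\to[0,\pi/2]$, with $h\equiv0$ at $\epsilon_{\min}$. It is *valid* if there is one shift $s_0$, with $|s_0|\le31\epsilon_1$, such that $\theta_0=\theta(\cdot+s_0)$ satisfies, at all these scales and for all $z$,
$$\theta_0(z-\epsilon)-\theta_0(z+\epsilon)\le h(z)+21\eta,\tag{4}$$
$$h(z)>0\ \Longrightarrow\ \theta_0(z-31\epsilon)\ge\phi(z)+\frac{h(z)}4\ \text{ and }\ \theta_0(z+31\epsilon)\le\phi(z)-\frac{h(z)}4.\tag{5}$$
So $h$ detects every large drop in demand, and every reported drop is real.

If $F$ is known, take $s_0=0$ and let $\epsilon_{\min}$ be the smallest scale, where $\eta>1$. At the other scales, let $h(z)$ and $\phi(z)$ be the difference and the mean of $\theta(z-\epsilon)$ and $\theta(z+\epsilon)$.

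If $F$ is unknown and $\alpha\ge3$, the sketch comes from a *survey*, which uses a few rounds in an earlier period of length $T/2$.

**Tasks.** A task at scale $\epsilon$ locates two angles $\psi,\psi'\in[2\eta,\pi/2-2\eta]$ within a single cell. For each angle, bisect the price interval $[0,2]$ using readings of accuracy $\eta$. Keep the right half when the reading is at least the angle, and the left half otherwise. Stop when the length is at most $\epsilon$ and return the left endpoint. The output $Z(\psi,\psi')$ is the first endpoint minus the second.

**Stage 1.** At each scale $\epsilon\le\epsilon_1$ with $\eta\le1$, measure $Z(\psi-2\eta,\psi+2\eta)$ for all $\psi\in\eta\mathbb Z\cap[4\eta,\pi/2-4\eta]$. Call $(\epsilon,\psi)$ *sharp* if the output is at most $9\epsilon$. Let $(\epsilon_*,\psi_*)$ be a sharp pair of smallest scale, and put $\epsilon_{\min}=\epsilon_*/2$.

**Stage 2.** At each scale in $[\epsilon_*,\epsilon_1]$, measure $Z(\psi,\psi_*)$ for all $\psi\in\eta\mathbb Z\cap[2\eta,\pi/2-2\eta]$. Let $\hat\theta_\epsilon(z)$ be the largest such $\psi$ with $Z(\psi,\psi_*)\ge z$, or $0$ if there is none. Use $\hat\theta_{\epsilon_1}$ at all coarser scales. Then replace every $\hat\theta_\epsilon$ by $\hat\theta_\epsilon(\cdot-\hat s)$, where $\hat s=2-\int_{-2}^2\sin^2\hat\theta_{\epsilon_1}$.

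Finally, let $h(z)$ and $\phi(z)$ be the difference and the mean of $\hat\theta_\epsilon(z-16\epsilon)$ and $\hat\theta_\epsilon(z+16\epsilon)$. Reset $h(z)$ to $0$ if it is below $16\eta$.

**Scheduling.** Each stage and scale gets its own segment of $S=\lfloor T/(4L)\rfloor$ consecutive rounds. Within a segment, cut each cell's visits into blocks of $\lfloor S/(2N)\rfloor$. When a block starts, draw at most one task for it, each task having probability $3L/N$. The first completed copy of a task supplies its output.

### 4.2 Module II: elimination among cells with the same label

A cell at scale $\epsilon$ may carry a *label* $v\in\epsilon\mathbb Z$, which estimates its valuation level. A top cell begins with $\lceil CL/\epsilon_{\max}^2\rceil$ uniform prices on $[0,1]$, and its label is the rounded sale frequency. After that, each round goes to the finest labelled cell containing its context.

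The pair $(\epsilon,v)$ is a *state*. All cells in a state share one elimination process. Its arms are the increments $z\in\epsilon\mathbb Z$ with $v+z\in[-\frac12,\frac32]$. Each arm has a tolerance
$$\Gamma(z)=\Lambda\big(\gamma+\lambda h(z)^2\big),$$
where $\Lambda=CL^C$ is fixed in Lemma 5. Informative arms are thus allowed to lose more.

Let $\mathcal A_0$ contain all arms. Put $\sigma=1$ if $v\le(a+b)/2$, and $\sigma=-1$ otherwise. In phase $\ell=0,1,\dots$, let $d_\ell=2^{-\ell}$ and $r_\ell=150(2L-\ell)\epsilon$. The *window* of arm $z$ is $v+z+[-r_\ell,r_\ell]$.

1. If some $z\in\mathcal A_\ell$ has $\Gamma(z)\ge d_\ell$, *select* it and stop.
2. Otherwise, for the state's next $\lceil CL|\mathcal A_\ell|/d_\ell^2\rceil$ rounds, draw $z_t$ uniformly from $\mathcal A_\ell$ and post a uniform price from its window. Score arm $z$ by the average of $|\mathcal A_\ell|\mathbf 1\{z_t=z\}p_to_t$.
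3. An arm *passes* if its score is within $3d_\ell$ of the best.
4. Let $\mathcal A_{\ell+1}$ contain the passing arms for which $\sigma z$ is within $C_2d_\ell/\epsilon$ of its minimum over passing arms. The constant $C_2$ is fixed in Lemma 6.

Since $\gamma\ge1/T$, no phase has $\ell>L$. Hence $r\le r_\ell\le2r$. Rule 4 ensures that an arm tested at some levels of the state remains good at its other levels.

### 4.3 Module III: calibration at the selected increment

Suppose a state has selected $z$. If $nh(z)^2\le1$, the state is *terminal*. Its cells use uniform prices from the window of $z$ from then on.

Otherwise the state is *refining*. Each of its cells takes one reading of accuracy $h(z)/8$ for every $v'\in\epsilon\mathbb Z$ with $|v'-v|\le104\epsilon$, using uniform prices on $[v'+z,v'+z+\epsilon]$. The largest $v'$ whose reading exceeds $\phi(z)$ becomes the label of all the cell's children.

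If any instruction is undefined, the seller posts $0$ for the rest of the period.

## 5 Main theorems: the critical dimension and its meaning

All three theorems assume (A1)–(A4) and sufficiently large $T$. In the first two, the hidden factors do not depend on $F$ or $\mathcal F$.

**Theorem 1 (known demand).** *For all $m$ and $\beta$, and every law $F$,*
$$\mathcal R_T(\{F\})=\tilde\Theta\big(T\omega_F(T)\big).$$
*Moreover, $T\omega_F(T)\ge cT^{m/(m+2\beta)}/\log T$.*

**Theorem 2 (unknown demand).** *Let $m\ge3\beta$. For each $\gamma\ge\epsilon_0^2$, one policy has expected regret $\tilde O(T\gamma)$ under every law with $\omega_F(T)\le\gamma$. Consequently, for every nonempty class $\mathcal F$,*
$$\sup_{F\in\mathcal F}\mathcal R_T(\{F\})\ \le\ \mathcal R_T(\mathcal F)\ \le\ C(\log T)^C\sup_{F\in\mathcal F}\mathcal R_T(\{F\}).$$

**Theorem 3 (sharpness).** *Let $m<3\beta$ and let $\mathcal X$ be connected. There is a class $\mathcal F$, independent of $T$, with*
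$$\sup_{F\in\mathcal F}\mathcal R_T(\{F\})=\tilde O\big(T^{m/(m+2\beta)}\big)\qquad\text{and}\qquad\mathcal R_T(\mathcal F)\ge cT^{3/5}.$$
*The first exponent is strictly smaller than $3/5$.*

**Why three.** Even an informed seller loses about $\epsilon_0^{-\alpha}$, or one unit per cell at scale $\epsilon_0$. Measuring $1/\epsilon_0$ points of the demand curve to accuracy $\epsilon_0$ takes about $\epsilon_0^{-3}$ rounds. The two costs meet at $\alpha=3$. The main work is to show that features finer than $\epsilon_0$ do not move this threshold.

**Where the assumptions enter.** The upper bounds $\tilde O(T\gamma)$ use neither (A4) nor the lower bound in (A1). They therefore apply on any bounded space of doubling dimension $m$. Without (A4), the upper bounds in terms of $\omega_F$ or $\mathcal R_T(\{F\})$ gain an additive $\tilde O(T^{m/(m+2\beta)})$.

## 6 Proofs

### Step 0: the good event

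Consider the following statements.

- Every completed reading of accuracy $\kappa$, whose prices and cell confine the true increments to $[\delta',\delta'']$, lies in $[\theta(\delta'')-\kappa,\ \theta(\delta')+\kappa]$.
- Every top cell's sale frequency is within $\epsilon_{\max}$ of the average of $g(x_t)$ over its initial rounds.
- In every completed phase, each score is within $d_\ell$ of that arm's expected revenue, averaged over the phase's rounds.

Rounds are assigned to these uses before their noise and price are drawn. For the first statement, sandwich the outcomes between $\mathbf 1\{\xi_t\ge\delta''\}$ and $\mathbf 1\{\xi_t\ge\delta'\}$. Then apply Chernoff's bound, using $\mathrm{kl}(\sin^2x,\sin^2y)\ge-2\log\cos(x-y)\ge(x-y)^2$.

The second statement follows from Azuma's inequality, because a uniform price sells with probability $g(x_t)$. The third follows from Freedman's inequality, because each term has size and conditional variance at most $C|\mathcal A_\ell|$.

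There are polynomially many statements, so with suitable constants all hold with probability at least $1-1/T$. We bound the sum of conditional expected gaps on this event. Its complement adds at most $1$ to the expected regret.

### Step 1: the survey gives a valid sketch

**Lemma 4.** *Let $\alpha\ge3$. The survey uses $\tilde O(\epsilon_0^{-3})$ rounds in expectation. With probability $1-O(1/T)$, it returns a valid sketch.*

*Proof.* At most $L$ scales are surveyed, so the segments fit in $T/2$ rounds. A block has $\asymp L^3/\eta^2$ visits, and a task needs $O(L^2/\eta^2)$. A segment has at most $2/\eta\le2/\epsilon_1$ tasks, so the assignment probabilities sum to at most one.

Incomplete blocks hold at most $S/2$ rounds, so at least $N$ blocks are complete. These blocks are determined by the context sequence alone. Each task therefore reaches one of them with probability at least $1-e^{-3L}$. Only $O(N)$ blocks start, so a segment uses $\tilde O(\eta^{-3})=\tilde O(\epsilon_0^{-3})$ rounds in expectation.

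For $0<\psi\le\pi/2$, let $Q(\psi)=\max\{z:\theta(z)\ge\psi\}$. Let $u$ be the level of a point in the task's cell. By Step 0, bisection for $\psi$ returns a price $P$ with
$$Q(\psi+\eta)-2\epsilon\le P-u\le Q(\psi-\eta)+\epsilon.$$
The unknown level cancels in the difference:
$$Q(\psi+\eta)-Q(\psi'-\eta)-3\epsilon\le Z(\psi,\psi')\le Q(\psi-\eta)-Q(\psi'+\eta)+3\epsilon.\tag{6}$$

Hence a sharp pair satisfies $Q(\psi-\eta)-Q(\psi+\eta)\le12\epsilon$. Conversely, a pair is sharp if $Q(\psi-3\eta)-Q(\psi+3\eta)\le6\epsilon$. At scale $\epsilon_1$ we have $\eta=\epsilon$, and $Q$ has total variation at most $1$. A sharp pair therefore exists by pigeonhole.

At scale $\epsilon_{\min}$, suppose $\theta(z-\epsilon)-\theta(z+\epsilon)>21\eta$ for some $z$. Then $\eta<1$, so the scale was surveyed, and some $\psi$ in its grid has $Q(\psi-3\eta)-Q(\psi+3\eta)\le2\epsilon$. This contradicts the minimality of $\epsilon_*$. Thus (4) holds at $\epsilon_{\min}$.

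Put $s_0=Q(\psi_*)$. Since $\eta$ is nonincreasing in $\epsilon$, we have $|Q(\psi_*\pm\eta)-s_0|\le12\epsilon$ at every scale $\epsilon\ge\epsilon_*$. By (6),
$$Q(\psi+\eta)-15\epsilon\le Z(\psi,\psi_*)+s_0\le Q(\psi-\eta)+15\epsilon.$$
Inverting this gives, before the translation by $\hat s$,
$$\theta(z+s_0+15\epsilon)-4\eta\le\hat\theta_\epsilon(z)\le\theta(z+s_0-15\epsilon)+\eta.\tag{7}$$

The noise is centered, so $\int_{-2}^2D(z+y)\,dz=2-y$ for $|y|\le1$. Thus (7) at $\epsilon_1$ gives $|\hat s-s_0|\le31\epsilon_1$. After translation, (7) holds with $s_0-\hat s$ in place of $s_0$. Evaluating it at $z\pm16\epsilon$ gives (4) and (5). ∎

In Steps 2–4, fix a valid sketch and replace $(g,\xi,U,U^+)$ by $(g+s_0,\xi-s_0,U+s_0,U^+ +s_0)$. This preserves the market, the modulus, and Lemmas 2 and 3. It makes $\theta_0=\theta$.

**Labels are accurate.** Every labelled cell satisfies
$$|g(x)-v|\le70\epsilon\quad\text{for all $x$ in the cell}.\tag{8}$$
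At the top scale the error is at most $3\epsilon_{\max}+31\epsilon_1$. In a refining cell, fix one of its levels $u$. By (5), readings with $v'\le u-33\epsilon$ exceed $\phi(z)$, and readings with $v'\ge u+32\epsilon$ do not. The new label is therefore within $35\epsilon=70(\epsilon/2)$ of every level in the cell.

For a visited state, let $I=U\cap[v-71\epsilon,v+71\epsilon]$. For each level $u$ that arrives at the state, both $u$ and $u+\sigma\epsilon$ lie in $I$.

### Step 2: every state has an arm within tolerance

**Lemma 5.** *For a suitable $\Lambda=CL^C$, every visited state has an arm $z^*$ with $\Gamma(z^*)\ge\epsilon r$ and*
$$\frac1{6r}\int_{z^*-3r}^{z^*+3r}G(u,\delta)\,d\delta\le\frac{\Gamma(z^*)}3\qquad\text{for all }u\in I.\tag{9}$$

*Proof.* It suffices to show that $\epsilon^2$ and the average in (9) are both $\lesssim\gamma+\lambda h(z^*)^2$.

Choose $J$ of length $w=20r$ with $I\subset J\subset U$. By (2) and (3), some price $p$ has $\bar\Delta\lesssim\gamma+\lambda H^2$. Write $p-J=[\delta_1,\delta_2]$ and $j(z)=\theta(z-\epsilon)-\theta(z+\epsilon)$. In each case below, $v+z^*$ is within $O(Lw)=o(1)$ of $[0,1]$, so $z^*$ is an arm.

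*Case 1: $nH^2\le1$.* Here $\bar\Delta\lesssim\gamma$. Also $w^2\lesssim\gamma$. This is immediate for $\epsilon\le\epsilon_0$. For $\epsilon>\epsilon_0$ we have $H^2\le1/n\le\gamma$, and Lemma 3(a) gives $w\le C(H+\bar\Delta)$. Take $z^*\in\epsilon\mathbb Z$ nearest the midpoint of $[\delta_1,\delta_2]$, and apply Lemma 3(b).

In the other two cases $nH^2>1$, so $\bar\Delta\lesssim\lambda H^2$. We will find $z^*$ such that
$$j(z^*)\gtrsim\epsilon,\qquad\text{and the average in (9) is }\lesssim\epsilon^2+\lambda j(z^*)^2.\tag{10}$$

*Case 2: $\bar\Delta\le c_0w$, for a small constant $c_0$.* Lemma 3(a) gives $A\asymp w$, so $H\ge cw$. Cut $[\delta_1,\delta_2]$ into five equal parts. By Lemma 3(b), there are $\delta'$ in the second part and $\delta''$ in the fourth at which $G(u_-,\cdot)\le C(c_0w+w^2)$.

These points are at least $w/5$ apart. For small $c_0$, Lemma 2(a) gives $D(\delta')-D(\delta'')\ge cA$. Apply Lemma 1 to both drops with $q=D(\delta')$. It gives $\theta(\delta')-\theta(\delta'')\ge cH$.

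Some grid point $z^*$ within $\epsilon$ of $[\delta',\delta'']$ therefore has $j(z^*)\ge cH\epsilon/w\gtrsim H$. Since $[z^*-3r,z^*+3r]\subset[\delta_1,\delta_2]$, Lemma 3(b) gives (10).

*Case 3: $\bar\Delta>c_0w$.* Put $E=w+\Delta_++A$. By Lemma 3(a), $E\le C\bar\Delta\lesssim\lambda H^2$.

If $H<w$, this implies $\lambda w\gtrsim1$. In that event replace $p$ by an optimal price at $u_+$, and redefine the associated quantities. Then $H\ge A\ge cw$ and $E\le CH\le CH^2/w\lesssim\lambda H^2$. So we may assume
$$H\ge cw\qquad\text{and}\qquad E\lesssim\lambda H^2.$$

A much larger drop may lie just outside $[\delta_1,\delta_2]$, so we enlarge the interval until this does not happen. Let $B_i=[\delta_1-iw,\delta_2+iw]$, and let $H_i$ be the drop of $\theta$ across $B_i$. Since $T^{-C}\le H_0$ and $H_i\le\pi/2$, some $i\le CL$ has $H_{i+1}\le2H_i$. Some grid point $z^*$ within $\epsilon$ of $B_i$ has $j(z^*)\gtrsim H_i$, and $[z^*-3r,z^*+3r]\subset B_{i+1}$.

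For $\delta\in B_{i+1}$, Lemma 1 gives
$$|D(\delta)-q_+|\le CH_i\big(H_i+\sqrt{q_+(1-q_+)}\big)\le C(H_i/H)^2A.$$
Hence, for $u\in J$,
$$G(u,\delta)\le\Delta_++(i+2)w+|D(\delta)-q_+|\lesssim(H_i/H)^2E\lesssim\lambda H_i^2.$$
This proves (10).

*From (10) to the lemma.* We have $\epsilon^2\le\gamma+\lambda\epsilon^2\lesssim\gamma+\lambda j(z^*)^2$. It remains to replace $j$ by $h$. If $j(z^*)\ge42\eta$, then $j(z^*)\le2h(z^*)$ by (4).

If $j(z^*)<42\eta$, then $\epsilon\lesssim\epsilon_1$, because $\epsilon\lesssim j(z^*)$ and $\eta=\epsilon_1$ above scale $\epsilon_1$. Thus $n\eta^2\lesssim1$, and $\lambda j(z^*)^2\lesssim\gamma$. ∎

By (9), the average gap over any window of $z^*$ is at most $\Gamma(z^*)$, at every $u\in I$.

### Step 3: surviving arms are good throughout the state

**Lemma 6.** *For suitable constants $C_1,C_2$, every phase reached has $z^*\in\mathcal A_\ell$. Moreover, every $z\in\mathcal A_\ell$ has average gap at most $C_1d_\ell$ over its window, at every $u\in I$.*

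*Proof.* This is clear for $\ell=0$. Suppose it holds at $\ell$ and that the phase is completed. Write $d=d_\ell$. The process did not stop, so $d>\Gamma(z^*)\ge\epsilon r$.

Let $\bar V$ be the average of $V(g(x_t))$ over the phase. All scores are at most $\bar V+d$, and the score of $z^*$ is at least $\bar V-2d$. So $z^*$ passes. Any passing arm $z$ has average expected revenue at least $\bar V-6d$. Hence its window has average gap at most $6d$ at some level $u$ that arrived during the phase.

Put $p=v+z$ and $\tilde p=v+z^*$. Let $q$ be the average of $D$ over $\Omega=p-u+[-r_\ell,r_\ell]$, and let $\tilde q$ be its average over $[z^*-3r,z^*+3r]$. By (1) and (9),
$$|V(u')-V(u)-(u'-u)\tilde q|\le d\qquad(u'\in I).$$
Using (1) again,
$$0\le\frac1{|\Omega|}\int_\Omega G(u',\delta)\,d\delta\le7d+(u'-u)(\tilde q-q)\qquad(u'\in I).\tag{11}$$

Both $pq$ and $\tilde p\tilde q$ equal $V(u)+O(d+r)=V(u)+O(d/\epsilon)$. If $d/\epsilon$ is below a small constant, then $p,\tilde p\ge v_0/2$, and
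$$q-\tilde q=\frac{V(u)}{p\tilde p}(\tilde p-p)+O(d/\epsilon).\tag{12}$$
If $d/\epsilon$ exceeds that constant, the two conclusions drawn from (12) below are trivial.

Take $u'=u+\sigma\epsilon$ in (11). It gives $\sigma(q-\tilde q)\le7d/\epsilon$. By (12), $\sigma(z^*-z)\le C_2d/\epsilon$ for a constant $C_2$. This holds for every passing arm, so rule 4 keeps $z^*$.

Each arm kept by rule 4 then has $|z-z^*|\le C_2d/\epsilon$. By (12), $|q-\tilde q|\le Cd/\epsilon$. So the average in (11) is at most $Cd$ for all $u'\in I$. Finally, $p-u'+[-r_{\ell+1},r_{\ell+1}]$ lies in $\Omega$ and has at least half its length. This gives the claim at $\ell+1$, with a constant that does not depend on $\ell$. ∎

### Step 4: the total cost of elimination

Let $W_d(u)$ be the diameter of $\{p\in[-1,2]:\Delta(p,u)\le d\}$. This can be large at one level, but convexity of $V$ limits its integral.

**Lemma 7.** *Let $u_0\in U$, $\tau>0$ and $\zeta\ge0$. Suppose $q^*(u_0+y)\ge1-\tau-\zeta/y$ whenever $y>0$ and $u_0+y\in U$. Then, for $d\ge1/T$,*
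$$\int_{U\cap[u_0,\infty)}W_d(u)\,du\lesssim d+\zeta+\sqrt{d\tau}.$$

*Proof.* By Lemma 2(b,c), $W_d(u)\le C\big(q^*(u+s)-q^*(u-s)+d/s\big)$ for $s\le a/2$. On the piece $U\cap[u_0+2y,u_0+4y]$, take $s=\frac a2\min(y,\sqrt{d/\tau})$. Since $q^*$ is monotone and at most $1$, the integral over this piece is at most
$$C\big(s(\tau+\zeta/y)+yd/s\big)\le C\big(\sqrt{d\tau}+\zeta+d\big).$$
Sum over $O(L)$ dyadic values $y\ge1/T$. The remaining piece contributes $O(1/T)$. ∎

**Lemma 8.** *For $\alpha\ge3$, all elimination rounds together cost $\tilde O\big((T\gamma)^{3/\alpha}\big)$.*

*Proof.* There are $O(L^2)$ pairs of a scale and a phase. Fix one, and write $d=d_\ell$. If the phase is ever sampled, then $d\ge\gamma$. By Lemma 6, it costs $O(L|\mathcal A_\ell|/d)$ in each state.

At every $u\in I$, at least half of each surviving arm's window has gap at most $2C_1d$. Hence $W_{2C_1d}(u)\ge r_\ell$ and $|\mathcal A_\ell|\le4W_{2C_1d}(u)/\epsilon$. The intervals $I$ have length at least $\epsilon$ and bounded overlap. So any collection of states whose intervals lie in a set $O$ costs
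$$\lesssim\frac1{\epsilon^2d}\int_OW_{2C_1d}(u)\,du.\tag{13}$$

*Scales with $\lambda\ge c_1/\Lambda$, for a small constant $c_1$.* Apply Lemma 7 with $u_0=\min U$, $\tau=1$ and $\zeta=0$. The cost is $\lesssim\epsilon^{-2}\gamma^{-1/2}$. Here $\epsilon^{-1}\lesssim(T\gamma)^{1/\alpha}$, and (3) gives $\gamma^{-1/2}\le\epsilon_0^{-1}\le(T\gamma)^{1/\alpha}$. This is the required bound.

*Scales with $\lambda<c_1/\Lambda$.* Now $\epsilon<\epsilon_0$. We show that such a scale is reached only where a nearly optimal price sells with probability close to one.

Let $u_0$ be the smallest level among the rounds routed to scale $\epsilon$. The parent of that round's cell was in a refining state. Let $z$ be its selected arm and $h=h(z)$, both at scale $2\epsilon$. Then $h^2\ge c/n$. By Lemma 6, the window of $z$ has average gap at most $C\Lambda\lambda h^2$ at $u_0$.

Choose one price in the first quarter of that window and one in the last quarter, each with gap at most $\zeta=4C\Lambda\lambda h^2$ at $u_0$. Let $q_1\ge q_2$ be their sale probabilities. For small $c_1$ we have $q_1\ge v_0/2$. By (5) and (8), their angles differ by at least $h/2$. Lemmas 1 and 2(a) give
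$$h\big(h+\sqrt{1-q_1}\big)\le C(q_1-q_2)\le C(r+\Lambda\lambda h^2).$$
For small $c_1$, the last term is absorbed on the left. Therefore $h^2\lesssim\epsilon$ and $h\sqrt{1-q_1}\lesssim\epsilon$. It follows that
$$1\lesssim n\epsilon,\qquad\zeta\lesssim\gamma n\epsilon,\qquad1-q_1\lesssim n\epsilon^2.$$

By Lemma 2(c), Lemma 7 applies at $u_0$ with this $\zeta$ and some $\tau\lesssim n\epsilon^2$. By (13), the states with $I\subset[u_0,\infty)$ cost
$$\lesssim\epsilon^{-2}\Big(1+\frac\zeta\gamma+\sqrt{\frac\tau\gamma}\Big)\lesssim T\epsilon^{\alpha-1}+\sqrt{T\epsilon^{\alpha-2}/\gamma}\le2\epsilon_0^{-3}.$$

Every other visited state has $u_0\in I$, so there are $O(1)$ of them. Each has $|\mathcal A_\ell|\le Cd/\epsilon^2$, by rule 4 and $d\ge\epsilon^2$. They cost $\tilde O(\epsilon^{-2})$, which the last display already includes. Finally, $\epsilon_0^{-3}\le(T\gamma)^{3/\alpha}$. ∎

### Step 5: the upper bounds

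The top cells cost $\tilde O(\epsilon_{\max}^{-\alpha-2})=\tilde O(\epsilon_0^{-\alpha})=\tilde O(T\gamma)$.

A selected arm has average gap at most $C_1\Gamma(z)$. In a terminal state this is $\tilde O(\gamma)$ per round.

A refining cell uses $O(L/h(z)^2)$ rounds. Each samples from a subinterval occupying a fraction at least $c/L$ of the window, and so costs $\tilde O(\lambda h(z)^2)$. The cell costs $\tilde O(\lambda)$, and each scale costs $\tilde O(N\lambda)=\tilde O(T\gamma)$.

**Known demand.** Use the exact sketch, and let each state select $z^*$ at once. There is no elimination. For every $\alpha>0$, this gives
$$\mathcal R_T(\{F\})\lesssim T\max\{\omega_F(T),\epsilon_0^2\}.\tag{14}$$

**Unknown demand.** Split time into periods of lengths $T_i=2^i\le T$. In each period, run the survey for the next period. On the other rounds, run Modules II and III afresh, with horizon $T_i$, the preceding survey's sketch, and budget $\gamma_i=T\gamma/T_i$. Periods shorter than a constant cost $O(1)$ in total.

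Both $T\omega_F(T)$ and $T\epsilon_0^2$ are nondecreasing in $T$, so $\gamma_i$ satisfies (3) at horizon $T_i$. Lemmas 4 and 8 now give
$$\mathbb ER_T\lesssim T\gamma+(T\gamma)^{3/\alpha}.$$
For $\alpha\ge3$ this is $\tilde O(T\gamma)$, which is the first claim of Theorem 2.

### Step 6: the lower bound for each law

**Lemma 9.** $\mathcal R_T(\{F\})\ge cT\omega_F(T)/L-1$.

*Proof.* Fix $J$ of length $w$. Let $n=Tw^\alpha$, and let $\kappa$ be the infimum in (2) for this $J$. By (A1), there are $N=\min(T,\lceil cw^{-\alpha}\rceil)$ contexts that are $w$-separated in $L_g\rho^\beta$. Any assignment of levels in $J$ to them extends to an admissible $g$, by McShane's extension and clipping.

Draw these levels independently from the law $\nu$ that gives weight $1/3$ each to $u_-$, $u_+$ and the uniform law on $J$. Present each context $k=\lfloor T/N\rfloor\le C\max(1,n)$ times. Once we condition on the other levels, the visits to one context form a $k$-round problem with a randomized policy. We bound its Bayes regret.

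Let $\mathbb P_0$ be the law under which round $t$ sells with probability $\bar q_t=(q_{t,-}+q_{t,+})/2$. The likelihood ratio for level $u$ is $M_t(u)=\prod_{i\le t}(1+X_i(u))$, where
$$X_t(u)=\frac{(D(p_t-u)-\bar q_t)(o_t-\bar q_t)}{\bar q_t(1-\bar q_t)}$$
and $0/0=0$. Put $Y_t=\sup_{u\in J}|X_t(u)|$ and $H_t=H(p_t,J)$. Let $\mathbb E_t$ denote expectation under $\mathbb P_0$ given the past and $p_t$. Since $\bar q_t(1-\bar q_t)\ge A_t/4\ge cH_t^2$, Lemma 1 gives
$$\mathbb E_tY_t^2=\frac{A_t^2}{4\bar q_t(1-\bar q_t)}\le CH_t^2.$$

Let $t^*$ be the first $t\le k$ with $\sum_{i\le t}H_i^2>c_2/L$, or $k$ if there is none. For a small constant $c_2$, Markov's inequality shows that, with $\mathbb P_0$-probability at least $3/4$,
$$\sum_{t<t^*}\big(Y_t^2+\mathbb E_tY_t^2\big)\le\frac1{4L}.\tag{15}$$

Because $e^{x-x^2/2}\le1+x+x^2/2$, the following process is a supermartingale for each $u$, as in [13]:
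$$\exp\Big(-4L\sum_{i\le t}X_i(u)-8L^2\sum_{i\le t}\big(X_i(u)^2+\mathbb E_iX_i(u)^2\big)\Big).$$
It ever exceeds $e^{4L}$ with probability at most $T^{-4}$. So, with probability at least $3/4$, the levels $u$ for which it does have $\nu$-measure at most $4T^{-4}$.

For all other $u$, (15) gives $\sum_{i<t}X_i(u)\ge-3/2$ for every $t\le t^*$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $M_{t-1}(u)\ge e^{-2}$.

On every path,
$$\sum_{t\le t^*}\bar\Delta(p_t,J)\ge\kappa\Big(t^*+n\sum_{t\le t^*}H_t^2\Big)\ge\kappa\min(k,\,1+c_2n/L)\ge c\kappa k/L.$$
The Bayes regret is $\mathbb E_0\int\sum_t\Delta(p_t,u)M_{t-1}(u)\,d\nu(u)$. It is therefore at least $c\kappa k/L-4kT^{-4}$. Sum over contexts, using $T/2\le Nk\le T$, and take the supremum over $J$. ∎

### Step 7: a floor on the modulus

**Lemma 10.** *Under (A4), every law has $\omega_F(T)\ge c\epsilon_0^2/L$.*

*Proof.* Put $w=\epsilon_0$, and define $\iota\in(0,1/10)$ by $2B_\xi=(1-10\iota)(b-a)$. Cut $U$ into at most $L+2$ intervals, on each of which the monotone function $1-q^*+w$ varies by a factor of at most two. Discard those shorter than $\iota(b-a)/(L+2)$.

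The total decrease of $\delta^*$ is at most $2B_\xi$. So on some remaining interval $K$, it decreases by at most $(1-9\iota)|K|$. Let $\tau\ge w$ be the infimum of $1-q^*+w$ on $K$. By Lemma 2(b), the decrease is also at most $C\tau$. Thus it is at most $\chi|K|$, where $\chi=\min(1-9\iota,\,C'L\tau)$ and $C'$ is a large constant.

Put $s=\iota w/\chi$. For large $C'$ and $T$, we have $w+2s\le\iota|K|$ and $s\le a/2$. Tile at least a fraction $1-3\iota$ of $K$ by intervals of length $w+2s$, leaving length $\iota|K|$ free at the right end. On some tile $[u_--s,u_++s]$, the decrease of $\delta^*$ is at most
$$\frac{\chi(w+2s)}{1-3\iota}\le(1-4\iota)w.$$

Let $J=[u_-,u_+]$, and let $p$ be any price. Lemma 2(c), applied at both endpoints, gives $w\le(1-4\iota)w+C\bar\Delta/s$. Hence
$$\bar\Delta\ge cws\ge\frac{cw^2}{L\tau}.\tag{16}$$

We claim that $H^2\le CL\bar\Delta$. If $\bar\Delta\ge w/L$, this follows from $H^2\le CA\le C(w+\bar\Delta)$.

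Otherwise $A\asymp w$ and $q_-\ge v_0/2$. Lemma 2(c) at $u_+$, with step $\iota|K|/2$, gives $1-q_-\ge1-q_+\ge\tau-Cw$. Also $1-q_-\ge A\ge cw$. Together these give $1-q_-\ge c\tau$. Lemma 1 now yields $H^2\le Cw^2/\tau$, and the claim follows from (16).

Finally, $Tw^\alpha=w^{-2}$, so the ratio in (2) equals $w^2\bar\Delta/(w^2+H^2)$. By (16) and the claim, this is at least $cw^2/L$. ∎

Lemmas 9 and 10, with (14), prove Theorem 1. Taking $\gamma=\max\{\epsilon_0^2,\ \sup_{F\in\mathcal F}\omega_F(T)\}$ then completes Theorem 2. ∎

### Step 8: the gap below the threshold

Say that $F$ has *quadratic loss* with constant $M$ if
$$\Delta(u+\delta^*(u),u')\le M(u-u')^2\qquad\text{for all }u,u'\in U.$$
For such a law, use the optimal price at $u_-$ in (2). It has $\bar\Delta\le3Mw^2$. It also has $H\ge c_Mw$, by Lemma 3(a) for small $w$ and by monotonicity for larger $w$. Hence
$$\omega_F(T)\le\sup_{w>0}\frac{3Mw^2}{1+c_M^2Tw^{\alpha+2}}\le C_M\epsilon_0^2.\tag{17}$$

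*Proof of Theorem 3.* Let $D_0(\delta)=1-(\delta/B_\xi+2/3)^2$ on $[-2B_\xi/3,B_\xi/3]$. This is the survival function of a centered law. For $u\in U$, the revenue $(u+\delta)D_0(\delta)$ has second derivative between $-C$ and $-c$ on the support. Its maximizer is interior, and is a smooth function of $u$ with derivative bounded away from zero.

Fix a compact interval in the interior of the support that contains a neighborhood of all these maximizers. Let $\mathcal F$ consist of the centered laws with survival function $D_0+f$, where $f$ is supported in that interval and $\|f\|_{C^2}$ is at most a small constant. The curvature bounds persist and the maximizers remain interior.

At the price optimal for $u$, the price derivative of revenue at a nearby $u'$ is $O(|u-u'|)$. These laws therefore have quadratic loss with a common constant. Theorem 1 and (17) give the first claim.

For the second claim, take $g(x)=\min\{a+L_g\rho(x,x_0)^\beta,\ b\}$. By connectedness, its image contains an interval. Put $w=c_3T^{-1/5}$. Choose $k\asymp1/w$ contexts whose optimal increments $\delta_1,\dots,\delta_k$ under $D_0$ are $3w$ apart. Present each $\lfloor T/k\rfloor$ times.

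Let $\varphi$ be smooth, odd and supported in $[-1,1]$, with $\varphi'(0)>0$ and small $C^2$ norm. For $e\in\{\pm1\}^k$, put
$$D_e(\delta)=D_0(\delta)+w^2\sum_ie_i\,\varphi\Big(\frac{\delta-\delta_i}w\Big).$$
Oddness preserves the mean, so these laws belong to $\mathcal F$. At context $i$, the revenue derivative at $\delta_i$ has sign $e_i$ and size $\asymp w$. Thus every increment with $e_i(\delta-\delta_i)\le0$ has gap at least $cw^2$.

We finish with Assouad's argument. Flipping $e_i$ affects only rounds whose increment is within $w$ of $\delta_i$, and each such round contributes Kullback–Leibler divergence at most $Cw^4$. These neighborhoods are disjoint. So for each $e$, the divergences to its $k$ neighbors sum to at most $CTw^4$.

For small $c_3$, Pinsker's inequality bounds the total variation distance, averaged over $e$ and $i$, by $1/2$. With uniform $e$, at least a quarter of the presented rounds are then on the wrong side in expectation. The regret is at least $cTw^2\ge cT^{3/5}$. ∎

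## 7 Explicit rates and limitations

### 7.1 Three classes of noise

**Corollary.** *Assume (A1)–(A4) and $m\ge3\beta$. Then $\mathcal R_T(\mathcal F)$ is:*

1. *$\tilde\Theta(T^{(m+\beta)/(m+2\beta)})$ for all laws, and also for the laws with $L_\xi$-Lipschitz demand, for any fixed $L_\xi\ge4/B_\xi$;*
2. *$\tilde\Theta(T^{m/(m+\beta)})$ for the laws with a log-concave density;*
3. *$\tilde\Theta(T^{m/(m+2\beta)})$ for any nonempty class with quadratic loss and a common constant $M$, on which the hidden factors may depend.*

*Proof.* By Theorems 1 and 2, it suffices to compute $\sup_F\omega_F(T)$. Part 3 follows from (17) and Lemma 10.

For every law, the optimal price at $u_-$ has $\bar\Delta\le3w$. The optimal price at $u_+$ has $\bar\Delta\le3A$ and $H\ge A\ge cw$.

*Part 1.* These two prices give
$$\omega_F(T)\le C\sup_w\min\{w,\ 1/(Tw^{\alpha+1})\}\le C\epsilon_0.$$

For the lower bound, put $\varsigma=B_\xi/4$. Center the mixture that is uniform on $[0,\varsigma]$ with probability $\varsigma/2$, and uniform on $[2\varsigma,3\varsigma]$ otherwise. Let $\delta^\circ$ be the left edge of its upper component. A direct check gives $\Delta(p,u)\ge c|p-u-\delta^\circ|$, so every price has $\bar\Delta\ge cw$.

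If $p-J$ is within $\varsigma/2$ of $\delta^\circ$, Lemma 1 gives $H\le Cw$. Otherwise $\bar\Delta\ge c$ and $H^2\le Cw$. At $w=\epsilon_0$, the ratio in (2) is at least $c\epsilon_0$ in both cases.

*Part 2.* We show that the optimal price $p$ at $u_+$ has $\bar\Delta\le CH^2$. Let $\tau=\min(q_+,1-q_+)$. Lemma 1 gives $H^2\ge c\min(A,A^2/\tau)$, which settles the case $A\ge\tau/2$.

Suppose $A<\tau/2$. By log-concavity, the density is a positive concave function of the sale probability on $(0,1)$. On $p-J$ it is therefore within a factor $1\pm A/\tau$ of its value at $p-u_+$. That value is $q_+/p$, by the first-order condition. So for $u\in J$, the derivative of $(u+\delta)D(\delta)$ is $O(A/\tau)$ on $p-J$.

Log-concavity of $D$ makes the optimal price nondecreasing in $u$. With Lemma 2(b), this gives $\delta^*(u)\in[p-u_+,p-u]$. Hence $\bar\Delta\le CwA/\tau\le CH^2$. It follows that
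$$\omega_F(T)\le C\sup_w\min\{w,\ 1/(Tw^\alpha)\}\le CT^{-1/(\alpha+1)}.$$

For the lower bound, take uniform noise on $[-B_\xi/8,B_\xi/8]$. Revenue falls linearly on both sides of the left edge of the support. So every price has $\bar\Delta\ge cw$ and $H^2\le Cw$. Take $w=T^{-1/(\alpha+1)}$. ∎

In particular, in the present model and for $m\ge3\beta$, the exponent conjectured in [1] is not optimal.

### 7.2 Limitations

**The budget is an input.** Theorem 2 gives one policy for each class, determined by $\gamma$. It does not give one policy that attains $T\omega_F(T)$ for all laws at once.

**Contexts do not react to prices.** The survey uses this assumption. An adversary who could see which cells were being surveyed could stop sending buyers to them.

**Valuations are nonnegative.** This keeps optimal revenue bounded away from zero. The model of [1] also permits negative valuations, which are not covered here.

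**Logarithmic factors are not optimized.** Their powers depend on $m/\beta$, and we make no claim about performance at practical horizons.

## 8 Conclusion and open problems

Under (A1)–(A4), once $m\ge3\beta$, the noise law affects minimax regret only through the modulus (2), up to logarithmic factors. Its shape can change the exponent substantially. Being told which member of a class is the true law cannot.

Two questions remain. Can the budget $\gamma$ be learned at only logarithmic cost when $m\ge3\beta$? And for $m<3\beta$, what quantity must be added to (2) to describe the minimax regret of an arbitrary class?
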